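# Distributed Planning for User-Specified Accuracy within a Factor O(p + log m) of Minimum Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a team of mobile sensors can estimate $m$ stationary hidden states of dimension $p$, each to its own prescribed accuracy. Every robot has a private finite menu of repeatable sorties, whose information matrices it knows. A requirement may be a minimum-eigenvalue threshold or any other condition that is preserved when information is added. We give a randomized distributed algorithm that meets every requirement exactly. With high probability, its mission lasts at most $(1+\varepsilon)\ln m+O(p/\varepsilon^2)$ times the minimum possible time. The guarantee needs neither submodularity nor a bound on the conditioning of the measurements. It tolerates constant relative consensus errors, and the number of communication rounds is logarithmic in the menu size. The order $p+\log m$ is optimal: even for eigenvalue thresholds, a ratio below $p/2$ or $(1-\varepsilon)\ln m$ can require communication linear in the menu size. We also give polynomial-time algorithms with ratio $O((p+\log m)\log^2N)$ on undirected $N$-vertex roadmaps, and with ratio $(1+\varepsilon)\ln m+O(p/\varepsilon^2)$ for minimum-cost sensor selection.

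## I. Introduction

In this paper, we ask how long a robotic sensor network must work before each of many hidden states is known as accurately as its user demands. No robot knows what the others are able to do, and the team must agree on a plan through short messages.

Our starting point is the framework of Freundlich, Lee and Zavlanos [1]. Observations are linear and Gaussian, so information matrices add and can be fused by consensus. The mission ends when the smallest eigenvalue of each information matrix reaches its threshold. The controller in [1] plans one step ahead, and its inner iteration is shown to converge despite consensus errors. The duration of the mission is not bounded there. Later planners are hierarchical [2], complete [3], or asymptotically optimal in the number of samples [4]. These properties do not give an approximation ratio for a polynomial planning effort.

Such ratios are known when the objectives are submodular [5], [6]. The minimum eigenvalue is not, and approximate submodularity gives bounds that depend on the signal-to-noise ratio [7]. Other guarantees exploit a particular kernel [8] or planar angles [9], or compare against plans in which one observation suffices for each requirement [10]. At a fixed budget, the best achievable minimum eigenvalue is severely inapproximable under partition constraints [11]. We therefore keep the accuracy exact and approximate the time.

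Convex relaxation is the usual approach to the related sensor selection problem [12], [13]. Randomized rounding loses a logarithmic factor if no single measurement exceeds the requirement in any direction [14]. Unlike in the scalar case, this cannot be arranged by clipping. The measurement vectors $(R,1)$ and $(R,-1)$, with $R\ge1$, together give minimum eigenvalue $2$. After clipping to unit length they give $2/(R^2+1)$. One can instead discretize the directions of $\mathbb R^p$ and use scalar covering algorithms [15], but the number of constraints is then exponential in $p$ and depends on the data. Volumetric and spectral spanners [16], [17] avoid conditioning for a single state. Applied state by state, they lose a factor $m$.

**Contributions:** For known information matrices, we determine the order of the best ratio that a team with limited communication can achieve. It is $\Theta(p+\log m)$, and the coefficient of $\ln m$ is $1$ when $p$ is fixed. The algorithm uses the requirements only through yes/no tests, so the same guarantee holds for every monotone notion of accuracy. We extend it to roadmaps, where the trajectories are too many to list, and to sensors that have costs and can be selected only once. To our knowledge, no ratio of this order was known for unrestricted matrices, even for centralized algorithms and eigenvalue thresholds.

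Several ingredients come from earlier work. The loop of sampling, testing and reweighting is due to Clarkson [18] and was applied to covering in [19]. Our scores are matrix versions of the generalized leverage scores of Cohen et al. [20], who bounded their sum after row sampling. We need an exponential moment of such a sum. We obtain it by thinning, in the spirit of Clarkson and Shor [21], and by a Gaussian change of measure, as in [22]. The roadmap result uses tree embeddings [23] and group Steiner rounding [24]. The $\ln m$ communication bound adapts a construction of Nisan [25].

Section II defines the problem and Section III presents the algorithm. Section IV states the assumptions and results. Section V analyzes the algorithm and Section VI concludes. The remaining proofs are in the appendices.

## II. Problem Formulation

Let $\mathcal I=\{1,\dots,m\}$ index uncorrelated stationary states $\mathbf x_i\in\mathbb R^p$, and let $\mathcal S=\{1,\dots,n\}$ index the robots. Write $\mathrm{Sym}_+$ for the positive semidefinite $p\times p$ matrices, ordered by $\preceq$.

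Robot $s$ has a nonempty menu $\mathcal P_s$ of at most $N$ *sorties*. A sortie starts and ends at the robot's base, occupies one time slot, and may be repeated. Each execution of $P$ adds $Q_i(P)\in\mathrm{Sym}_+$ to the information matrix of state $i$. A *mission* gives each robot a multiset $\mathcal M_s$ of its sorties. Its duration is $\max_s|\mathcal M_s|$, and it collects the information

$$B_i=\sum_{s\in\mathcal S}\sum_{P\in\mathcal M_s}Q_i(P).$$

The user specifies a set $\mathcal A_i\subseteq\mathrm{Sym}_+$ of acceptable values of each $B_i$. The problem is

$$k^*=\min\Big\{\max_{s}|\mathcal M_s| \;:\; B_i\in\mathcal A_i\ \text{ for all } i\in\mathcal I\Big\}.\tag{1}$$

We call a mission *feasible* if it satisfies these constraints, and we assume $1\le k^*<\infty$. The requirement in [1], with prior information $S_i(0)$ and threshold $\tau_i$, is

$$\mathcal A_i=\{B:\ S_i(0)+B\succeq\tau_iI\}.\tag{2}$$

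Upper bounds on the trace or determinant of the posterior covariance are further examples.

The matrices $Q_i(P)$ are data of the problem. If the sensor model depends on $\mathbf x_i$, it can be evaluated at the current estimate, as in [1]. Alternatively, the requirement can be imposed at $h$ candidate values of each state, which replaces $m$ by $mh$. In either case, our guarantees refer to the matrices supplied. Planning precedes motion, and collision and connectivity constraints are not part of (1).

## III. Concurrent Sampling and Reweighting

Each robot keeps a probability distribution $y_s$ on its menu. In every round, the team draws a candidate mission and tests it. If some state fails, each robot favors those of its sorties that would add most to what the candidate knows about that state. Only the final candidate is executed.

### A. Inexact Information Consensus

Let $B_{i,s}$ be the contribution of robot $s$ to $B_i$. After $t$ averaging steps with weight matrices $W_1,\dots,W_t$, robot $s$ holds $\sum_v[W_t\cdots W_1]_{sv}B_{i,v}$.

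Under Assumption IV.3 below, these coefficients converge geometrically to $1/n$ [26]. In particular, they lie in $[\frac{2}{3n},\frac{4}{3n}]$ after $t_c$ steps, where $t_c$ is polynomial in $n$ and in the network parameters $1/w_{\min}$ and $t_0$. Multiplying by $3n/4$, robot $s$ obtains a matrix $\tilde B_{i,s}$ with

$$\tfrac12B_i\preceq\tilde B_{i,s}\preceq B_i.\tag{3}$$

This is all the agreement we need. The number $t_c$ does not depend on the matrices.

### B. Leverage Reweighting

For $X,B\in\mathrm{Sym}_+$, define the truncated leverage

$$\rho(X\mid B)=\lim_{a\downarrow0}\min\{1,\operatorname{Tr}((aI+B)^{-1}X)\}.\tag{4}$$

The expression is nondecreasing as $a\downarrow0$. The limit is $\min\{1,\operatorname{Tr}(B^\dagger X)\}$ if the range of $X$ lies in that of $B$, and it is $1$ otherwise.

For $\varepsilon\in(0,\frac12]$ and a guess $k$ of the optimal duration, set

$$L=\frac{\ln m+3p/\varepsilon^2}{(1-\varepsilon)^3},\qquad M=\lceil(1+\varepsilon)Lk\rceil,\qquad\eta=\frac\varepsilon2.\tag{5}$$

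**Algorithm 1** (robot $s$). Let $y_s$ be uniform on $\mathcal P_s$, and repeat the following round.

1. Draw $M$ sorties independently from $y_s$, and form $B_{i,s}$ for all $i$.
2. Run $t_c$ consensus steps to obtain $\tilde B_{i,s}$ for all $i$.
3. Flag each $i$ with $\tilde B_{i,s}\notin\mathcal A_i$. By flooding, learn the smallest index $i$ flagged by any robot.
4. If no index was flagged, return the sorties drawn in step 1.
5. Otherwise, put $r_s(P)=\rho(2Q_i(P)\mid\tilde B_{i,s})$. Multiply each $y_s(P)$ by $1+\eta r_s(P)$ and normalize.

Menus and weights are never transmitted. A message consists of $m$ matrices or one index.

## IV. Main Results

### A. Assumptions

**Assumption IV.1.** Robot $s$ knows $Q_i(P)$ for all $i\in\mathcal I$ and $P\in\mathcal P_s$.

**Assumption IV.2.** If $B\in\mathcal A_i$ and $B'\succeq B$, then $B'\in\mathcal A_i$. Every robot can test membership in each $\mathcal A_i$.

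**Assumption IV.3.** The weight matrices $W_t$ are doubly stochastic. Their entries are at least $w_{\min}>0$ on the diagonal and on active links, and are zero elsewhere. The links active in any $t_0$ consecutive steps form a strongly connected graph. The robots know $n$, $w_{\min}$ and $t_0$.

This is the network model of [1]. Running times below count arithmetic operations, random draws and membership tests. Throughout, $\varepsilon,\delta\in(0,\frac12]$ and $N\ge2$.

### B. Upper Bounds

**Theorem IV.4 (Mission Time).** *Let Assumptions IV.1–IV.3 hold. Algorithm 1, run with increasing guesses $k$, returns only feasible missions. With probability at least $1-\delta$, it returns one of duration at most*

$$\big((1+\varepsilon)\ln m+O(p/\varepsilon^2)\big)\,k^*$$

*within $O(\varepsilon^{-3}nk^*\log N\log(1/\delta))$ rounds. The implied constants are absolute. The work in each of these rounds is polynomial in $n,m,p,N,k^*,t_0,t_c$ and $1/\varepsilon$.*

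Suppose the matrices have $b$-bit integer entries and the robots can broadcast. They can then exchange the $B_{i,s}$ exactly, using $O(nmp^2(b+\log M))$ bits per round. For fixed $\varepsilon$ and $\delta$, the total communication is thus polynomial in $n,m,p,b,k^*$ and $\log N$.

The next result dispenses with menus. Robot $s$ starts at a vertex $o_s$ of a connected undirected graph with at most $N$ vertices. In each step, it crosses an edge or waits, and then collects known matrices $Q_{i,s}(v)$ at its current vertex $v$. Let $T^*$ be the least number of steps in which the team can meet all requirements, and assume $1\le T^*<\infty$.

**Theorem IV.5 (Roadmaps).** *Under Assumptions IV.2 and IV.3, a distributed algorithm finds, with probability at least $1-\delta$, walks of at most*

$$O\big((p+\log m)\log^2N\big)\,T^*$$

*steps that meet all requirements. Its running time is polynomial in $n,m,p,N,T^*,t_0,t_c$ and $\log(1/\delta)$.*

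The case $n=p=1$ already contains the group Steiner tree problem with unit edge lengths, up to a factor of two. For $p=O(\log m)$, our ratio has the same order as the classical bound for that problem [23], [24].

Now consider $N$ sensors with costs $c_j>0$ and known matrices $Q_{ij}\in\mathrm{Sym}_+$. A set $J$ is feasible if $B_i(J):=\sum_{j\in J}Q_{ij}\in\mathcal A_i$ for all $i$. No sensor may be repeated.

**Theorem IV.6 (Sensor Selection).** *Let Assumption IV.2 hold, and suppose a feasible set exists. With probability at least $1-\delta$, a centralized algorithm finds a feasible set whose cost is at most $(1+\varepsilon)\ln m+O(p/\varepsilon^2)$ times the minimum. Its running time is polynomial in the input size, $1/\varepsilon$ and $\log(1/\delta)$.*

This covers the eigenvalue-constrained selection problem of [13], with $m$ the number of grid points.

### C. Lower Bounds

In the next theorem, the robots may broadcast, share random bits and compute without limit. Say that a protocol *achieves ratio $\alpha$* if, on every instance with $k^*=1$, it returns a feasible mission of duration at most $\alpha$ with probability at least $2/3$.

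**Theorem IV.7 (Communication).** *The following hold for requirements of the form (2).*

*(a) Let $n=2$, $m=1$ and $p\ge3$, and let $N\ge p^2$ be sufficiently large. Achieving a ratio below $p/2$ requires $\Omega(N)$ bits, even for integer matrices with $O(p\log N)$-bit entries.*

*(b) For every $\varepsilon$ there is an $n$ with the following property. For $p=1$, all sufficiently large $m$, and $(\ln m)^2\le N\le\exp(m^{\varepsilon/4})$, achieving ratio $(1-\varepsilon)\ln m$ requires $\Omega_\varepsilon(N)$ bits, even when all $Q_i(P)\in\{0,1\}$.*

Part (a) extends to any $m$ by adding vacuous requirements. Part (b) extends to any $p$ by using multiples of $I$. Hence, among protocols whose communication is polynomial in $n,m,p,b,k^*$ and $\log N$, the best ratio is $\Theta(p+\log m)$.

For general monotone requirements, centralization does not improve this order.

**Proposition IV.8 (Computation).** *Let $n=1$.*

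*(a) For $p=1$ and requirements (2), approximating $k^*$ within $(1-\varepsilon)\ln m$ is NP-hard.*

*(b) For $m=1$, a randomized algorithm that accesses a general monotone requirement through polynomially many membership tests has worst-case ratio $\Omega(p)$.*

## V. Convergence of Algorithm 1

### A. Preliminary Results

**Lemma V.1 (Leverage).**

*(a) $\rho(X\mid B)$ is nondecreasing in $X$ and nonincreasing in $B$, and $\rho(cX\mid cB)=\rho(X\mid B)$ for $c>0$.*

*(b) $\rho(\sum_jX_j\mid B)=\min\{1,\sum_j\rho(X_j\mid B)\}$.*

*(c) If $X\not\preceq B$, then $\rho(X\mid B)=1$.*

*Proof.* Part (a) is immediate from (4). For (b), use the identity $\min\{1,\sum t_j\}=\min\{1,\sum\min\{1,t_j\}\}$ for $t_j\ge0$, and let $a\downarrow0$. For (c), suppose $\rho(X\mid B)<1$. Then $\operatorname{Tr}((aI+B)^{-1}X)<1$, and so $X\preceq aI+B$, for every $a>0$. Hence $X\preceq B$. ∎

By (c), an optimal mission has large leverage against any candidate that fails. The next lemma shows that fresh samples from the candidate's own distribution have little leverage against it. It is proved in Appendix A.

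**Lemma V.2 (Leverage of Fresh Samples).** *Let $X_1,\dots,X_d\in\mathrm{Sym}_+$ be independent random matrices, where $X_l$ has a finitely supported law $\pi_l$. Put*

$$B=\sum_lX_l,\qquad\Lambda=\sum_l\sum_X\pi_l(X)\,\rho(4X\mid B).$$

*Then $\mathsf E\exp\big((1-\varepsilon)^3\Lambda\big)\le\exp(3p/\varepsilon^2)$.*

Let $\Lambda_1,\dots,\Lambda_m$ be variables of this form, with arbitrary dependence among them. Jensen's inequality gives

$$\mathsf E\max_i\Lambda_i\le(1-\varepsilon)^{-3}\ln\sum_i\mathsf E\,e^{(1-\varepsilon)^3\Lambda_i}\le L.\tag{6}$$

This is why $p$ and $\ln m$ enter the ratio additively.

**Lemma V.3 (Drift).** *Suppose a process has a nonnegative potential $\Phi$ with initial value $\Phi_0$. Suppose that in every executed round, conditionally on the past,*

$$\mathsf E\,\Delta\Phi\le-\gamma+\beta q,$$

*where $\gamma,\beta>0$ are constants and $q$ is the conditional probability of stopping in that round. Then the expected number of rounds is at most $(\Phi_0+\beta)/\gamma$.*

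*Proof.* Let $R$ be the number of rounds, and sum the inequality over the first $t$ rounds. The process stops at most once, so $-\Phi_0\le-\gamma\,\mathsf E\min\{R,t\}+\beta$. Let $t\to\infty$. ∎

### B. Proof of Theorem IV.4

If no index is flagged, then $B_i\succeq\tilde B_{i,s}\in\mathcal A_i$ for all $i$. So every returned mission is feasible.

Fix $k\ge k^*$ and an optimal mission $(\mathcal M_s^*)$, with information matrices $B_i^*$. Counting sorties with multiplicity, define

$$\Phi=\sum_s\sum_{P\in\mathcal M_s^*}\ln\frac1{y_s(P)}.$$

Then $\Phi\ge0$ and $\Phi_0\le nk\ln N$.

Consider a round in which state $i$ is selected. By (3) and Lemma V.1(a),

$$\rho(2Q_i(P)\mid B_i)\le r_s(P)\le\rho(4Q_i(P)\mid B_i).\tag{7}$$

Some robot $v$ found $\tilde B_{i,v}\notin\mathcal A_i$. Since $B_i^*\in\mathcal A_i$, Assumption IV.2 gives $B_i^*\not\preceq\tilde B_{i,v}$. By (3), $2B_i^*\not\preceq B_i$. Lemma V.1(b), (c) and (7) now yield

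$$\sum_s\sum_{P\in\mathcal M_s^*}r_s(P)\ge1.\tag{8}$$

For every $j\in\mathcal I$, put

$$\Lambda_j=M\sum_s\sum_{P\in\mathcal P_s}y_s(P)\,\rho(4Q_j(P)\mid B_j).$$

Given the past, the $nM$ draws are independent, so (6) applies to these variables.

The normalizing constant of robot $s$ is $1+\eta\sum_Py_s(P)r_s(P)$. Also, $\ln(1+\eta r)\ge r\ln(1+\eta)$ for $r\in[0,1]$. With $|\mathcal M_s^*|\le k$, (7) and (8), we obtain

$$\Delta\Phi\le\frac{k\eta}{M}\max_j\Lambda_j-\ln(1+\eta).$$

In a round that stops, $\Delta\Phi=0$. Therefore, by (5) and (6),

$$\mathsf E\,\Delta\Phi\le\frac\eta{1+\varepsilon}-(1-q)\ln(1+\eta)\le-\frac{\varepsilon^2}8+q.$$

The last step uses $\ln(1+\eta)\ge\eta-\eta^2/2$ and $\eta=\varepsilon/2$. By Lemma V.3, the expected number of rounds is at most $R_k=8(nk\ln N+1)/\varepsilon^2$.

To find $k$, start at $k=1$ and repeatedly replace $k$ by $\lceil(1+\varepsilon)k\rceil$. For each guess, make up to $\lceil\log_2(1/\delta)\rceil$ independent runs, each cut off after $\lceil2R_k\rceil$ rounds. Stop at the first success.

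The first guess with $k\ge k^*$ satisfies $k\le(1+\varepsilon)k^*$. By Markov's inequality, the search ends no later than this guess with probability at least $1-\delta$. The duration is then at most $(1+\varepsilon)^2Lk^*+1$. The guesses sum to $O(k^*/\varepsilon)$, which gives the bound on rounds. Since $(1+\varepsilon)^2/(1-\varepsilon)^3=1+O(\varepsilon)$, dividing $\varepsilon$ by an absolute constant completes the proof. ∎

*Remark.* Suppose the robots have arbitrary deterministic time-invariant dynamics with at most $U$ controls per step, and must return to their initial configurations. Take as menus all closed trajectories of at most $T$ steps, so that $N\le(U+1)^T$. Set $k=1$ and search over $T$ instead. The same proof gives the same ratio against the optimal duration $T^*$, in $O(\varepsilon^{-3}nT^*\log(U+1)\log(1/\delta))$ rounds. Only the local computation may be exponential.

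## VI. Conclusion

When the information matrices are known, a team can meet arbitrary monotone accuracy requirements within a factor $O(p+\log m)$ of the minimum time. It needs only coarse consensus and yes/no tests. No protocol with comparable communication achieves a better order, even for the eigenvalue thresholds of [1].

Two questions are not settled here. One is the best dependence on $p$ for centralized polynomial-time algorithms under the specific requirement (2). The other is how to compete with feedback policies when the information matrices must themselves be learned during the mission.

## Appendix A. Proof of Lemma V.2

Fix $a>0$. Independently for each $l$, let $\bar X_l=0$ with probability $\varepsilon$, and $\bar X_l=X_l$ otherwise. For $J\subseteq\{1,\dots,d\}$, put $S_J=aI+\sum_{l\in J}\bar X_l$. Write $S$ for the matrix with all indices present, so that $S\preceq aI+B$. For $x\in\mathbb R^p$, define

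$$\varphi_l(x)=\mathsf E\,e^{-x^\top\bar X_lx/2}\in[\varepsilon,1],\qquad\psi(x)=\sum_l(1-\varphi_l(x)).$$

**Step 1: Thinning a determinant.** Fix the matrices, and let $J$ contain each index independently with probability at least $\theta$. We claim that

$$\mathsf E_J\sqrt{\det S_J}\ge\theta^p\sqrt{\det S}.\tag{9}$$

Write $aI$ and each $\bar X_l$ as sums of positive semidefinite matrices of rank one. By the Cauchy–Binet formula, $\det S$ is a sum of nonnegative terms, each involving at most $p$ indices $l$. The determinant of $S_J$ is the sum of those terms whose indices lie in $J$. Hence $\mathsf E_J\det S_J\ge\theta^p\det S$. Since $\det S_J\le\det S$, we have $\sqrt{\det S_J}\ge\det S_J/\sqrt{\det S}$, and (9) follows.

**Step 2: Comparing two densities.** Draw the matrices and then $x\sim\mathcal N(0,S_J^{-1})$. The marginal density of $x$ is

$$f_J(x)=(2\pi)^{-p/2}\,\mathsf E\big[\sqrt{\det S_J}\,e^{-x^\top S_Jx/2}\big].$$

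For fixed $x$, let $\mathsf E^x$ denote expectation when the $\bar X_l$ remain independent but their laws are reweighted by $e^{-x^\top\bar X_lx/2}/\varphi_l(x)$. With $\kappa(x)=(2\pi)^{-p/2}e^{-a\|x\|^2/2}$,

$$f_J(x)=\kappa(x)\Big(\prod_{l\in J}\varphi_l(x)\Big)\mathsf E^x\sqrt{\det S_J}.$$

Let $f$ be the density for the full index set. The mixture $\bar f=\sum_J\varepsilon^{|J|}(1-\varepsilon)^{d-|J|}f_J$ is also a probability density. It can be written as

$$\bar f(x)=\kappa(x)\Big(\prod_l(1-\varepsilon+\varepsilon\varphi_l(x))\Big)\mathsf E^x\,\mathsf E_J\sqrt{\det S_J},$$

where $J$ now contains each $l$ independently with probability

$$\frac{\varepsilon\varphi_l(x)}{1-\varepsilon+\varepsilon\varphi_l(x)}\ge\varepsilon^2.$$

By (9),

$$\bar f(x)\ge\varepsilon^{2p}f(x)\prod_l\Big(\varepsilon+\frac{1-\varepsilon}{\varphi_l(x)}\Big).$$

The weighted arithmetic–geometric mean inequality gives

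$$\varepsilon+(1-\varepsilon)/\varphi\ge\varphi^{-(1-\varepsilon)}\ge e^{(1-\varepsilon)(1-\varphi)}.$$

Integrating over $x$, we conclude that

$$\mathsf E\,\mathsf E_{x\sim\mathcal N(0,S^{-1})}\,e^{(1-\varepsilon)\psi(x)}\le\varepsilon^{-2p}.\tag{10}$$

**Step 3: Change of measure.** Fix the matrices. Put $K=4/\varepsilon^2$ and $\nu=\mathcal N(0,KS^{-1})$. The relative entropy of $\nu$ with respect to $\mathcal N(0,S^{-1})$ is $\frac p2(K-1-\ln K)$. By Jensen's inequality,

$$\mathsf E_{x\sim\mathcal N(0,S^{-1})}e^{(1-\varepsilon)\psi(x)}\ge\exp\Big((1-\varepsilon)\mathsf E_\nu\psi-\tfrac p2(K-1-\ln K)\Big).\tag{11}$$

For $X\in\mathrm{Sym}_+$ and $u=\operatorname{Tr}(4S^{-1}X)$, a Gaussian integral gives

$$\mathsf E_\nu\big[1-e^{-x^\top Xx/2}\big]=1-\det(I+KS^{-1}X)^{-1/2}\ge1-(1+u/\varepsilon^2)^{-1/2}.$$

The last expression is increasing and concave in $u$. It vanishes at $0$ and is at least $1-\varepsilon$ at $1$. It is therefore at least $(1-\varepsilon)\min\{1,u\}$.

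Define

$$\Lambda^a=\sum_l\sum_X\pi_l(X)\min\{1,\operatorname{Tr}(4(aI+B)^{-1}X)\}.$$

Since $1-\varphi_l(x)=(1-\varepsilon)\sum_X\pi_l(X)(1-e^{-x^\top Xx/2})$ and $S\preceq aI+B$, we obtain $\mathsf E_\nu\psi\ge(1-\varepsilon)^2\Lambda^a$. Together with (10) and (11), this gives

$$\mathsf E\,e^{(1-\varepsilon)^3\Lambda^a}\le\varepsilon^{-2p}K^{-p/2}e^{pK/2}\le\varepsilon^{-p}e^{2p/\varepsilon^2}\le e^{3p/\varepsilon^2}.$$

Finally, $\Lambda^a\uparrow\Lambda$ as $a\downarrow0$. ∎

## Appendix B. Proof of Theorem IV.5

Fix an integer guess $T\ge T^*$. We replace the menus by subtrees of a tree, and modify the sampling and updating steps.

**Step 1: Trees.** We use the following result of [23]. For a connected graph with unit edges and at most $N$ vertices, one can sample in polynomial time a tree with $O(\log N)$ levels and positive integer edge lengths, whose leaves are the vertices. Its distances dominate the graph distances, and exceed them in expectation by a factor of at most $C\log N$, for an absolute constant $C$.

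Root such a tree at $o_s$, and attach $T$ *observation leaves* to each graph vertex by unit edges. Robot $s$ samples $\lceil\log_2(4n)\rceil$ of these trees and identifies their roots. The resulting tree has $V=O(N(T+\log N)\log(4n))$ nodes. Let $H=O(\log N)$ bound the number of nodes on a path from its root. Let $c_u$ be the length of the edge above $u$, with $c_u=0$ at the root.

A rooted subtree $P$ has cost $c(P)=\sum_{u\in P}c_u$. Its information is that of one measurement at $v$ for each of its observation leaves attached to $v$. A depth-first traversal gives a closed walk of at most $2c(P)$ steps that collects this information. We ignore measurements made in transit, which can only help.

Put $D=\lceil2(C\log N+1)T\rceil$. In each sampled tree, the optimal walk of robot $s$ gives a rooted subtree with the same information and expected cost at most $D/2$. By Markov's inequality and a union bound, with probability at least $3/4$ every robot has such a subtree $P_s^*$ of cost at most $D$. Assume this event.

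Each robot keeps node weights $w_u$, initially $1$. They define a distribution $y(P)\propto\prod_{u\in P}w_u$ on the rooted subtrees of cost at most $D$. There are at most $V^D$ such subtrees.

The marginals $z_u=\Pr_y(u\in P)$ can be computed in polynomial time. Indeed, form the polynomials

$$\Gamma_u(t)=w_ut^{c_u}\prod_{v\text{ child of }u}(1+\Gamma_v(t)),$$

truncated at degree $D$. The sum of the coefficients at the root is the total weight. Setting $w_u=0$ gives the weight of the subtrees that omit $u$. We discard nodes with $z_u=0$.

Since $P$ contains a descendant of $u$ only if it contains $u$,

$$\sum_{v\text{ at or below }u}c_vz_v\le Dz_u.\tag{12}$$

**Step 2: Sampling a sortie.** Following [24], form a *copy* as follows. Include the root. Include each child $v$ of an included node $u$ independently with probability $z_v/z_u$. Then $v$ is included with probability $z_v$. Given that $\ell$ is included, $v$ is included with probability $z_v/z_u$, where $u$ is the lowest common ancestor of $v$ and $\ell$.

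To draw a sortie, form $H$ independent copies. If their total cost is at most $4HD$, keep them and traverse them all. Otherwise, use the empty sortie. Every sortie takes at most $8HD$ steps.

Condition on a given leaf being in a given copy. Applying (12) to each node on the path to that leaf shows that this copy has expected cost at most $HD$. Each other copy has expected cost at most $D$. So the sortie is kept with conditional probability at least $1/2$.

**Step 3: Linearizing the score.** When state $i$ is selected, give each observation leaf $\ell$ attached to $v$ the score $r_\ell=\rho(2Q_{i,s}(v)\mid\tilde B_{i,s})$. By Lemma V.1(b), the score $r_s$ of a subtree or sortie is $\min\{1,\sum r_\ell\}$, summed over its observation leaves.

Put $F_\ell=r_\ell z_\ell$ at observation leaves. At all other nodes, put

$$F_u=\min\Big\{z_u,\sum_{v\text{ child of }u}F_v\Big\}.$$

Let $F\le1$ be the value at the root.

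Define coefficients $g_u\in[0,1]$ by descending from the root. At an observation leaf, set $g_\ell=r_\ell$. At any other node with $F_u=z_u$, set $g_u=1$ and descend no further. Otherwise, continue to all children. All remaining coefficients are zero. Then

$$\sum_ug_uz_u=F,\qquad g(P):=\sum_{u\in P}g_u\ge r_s(P)\tag{13}$$

for every rooted subtree $P$. The equality follows by unfolding the recursion. For the inequality, either $P$ contains a node with $g_u=1$, or the descent reaches all observation leaves of $P$.

We claim that a fresh sortie satisfies

$$\mathsf E\,r_s(\text{sortie})\ge F/8.\tag{14}$$

Send a flow of value $F$ from the root, and split it at each node in proportion to the children's values $F_v$. The flow $f_u$ through $u$ satisfies $f_u\le F_u\le z_u$, and all of it reaches observation leaves. Put $Y_j=\sum f_\ell/z_\ell$, summed over the observation leaves in copy $j$. Then $\mathsf EY_j=F$. Grouping pairs of leaves by their lowest common ancestor gives

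$$\mathsf EY_j^2\le\sum_uf_u^2/z_u\le\sum_uf_u\le HF.$$

Let $Y=H^{-1}\sum_jY_j$ if the sortie is kept, and $Y=0$ otherwise. By Step 2, $\mathsf EY\ge F/2$. Also, $\mathsf EY^2\le F+F^2\le2F$. Since $f_\ell/z_\ell\le r_\ell$, the score of the sortie is at least

$$\min\{1,Y/2\}\ge Y/2-Y^2/16.$$

Taking expectations proves (14).

**Step 4: Updating.** Run Algorithm 1 with this sampler and $M=\lceil64L\rceil$, where $L$ is evaluated at $\varepsilon=1/2$. Replace step 5 by

$$w_u\leftarrow w_u(1+\eta g_u),\qquad\eta=1/(D+1).$$

A subtree of cost at most $D$ has at most $D+1$ nodes, so $\eta g(P)\le1$. Its weight is therefore multiplied by a factor between $e^{\eta g(P)/2}$ and $1+2\eta g(P)$.

Let $\Phi=\sum_s\ln(1/y_s(P_s^*))$, so that $\Phi_0\le nD\ln V$. Write $F^{(s)}$ for the value $F$ of robot $s$, and define $\Lambda_j$ using the laws of the sampled sorties. The argument for (8) gives $\sum_sr_s(P_s^*)\ge1$. Thus, in a round that does not stop, (13), (14) and (7) give

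$$\Delta\Phi\le2\eta\sum_sF^{(s)}-\frac\eta2\le\frac{16\eta}M\max_j\Lambda_j-\frac\eta2.$$

By (6), $\mathsf E\,\Delta\Phi\le-\eta/4+\eta q/2$. Lemma V.3 bounds the expected number of rounds by $4nD(D+1)\ln V+2$.

Cut off each run at four times this bound. Including the choice of trees, a run succeeds with probability at least $9/16$. Try $T=1,2,4,\dots$, with $\lceil\log_2(1/\delta)\rceil$ independent runs each. With probability at least $1-\delta$, the search ends at some $T<2T^*$. The walks then have at most $8MHD=O((p+\log m)\log^2N)\,T^*$ steps. ∎

## Appendix C. Proof of Theorem IV.6

Assume the empty set is infeasible. Let $J^*$ be optimal, and let $C$ be a guess that is at least its cost. Discard the sensors costing more than $C$. Replace each remaining cost by

$$\frac{\max\{c_j,\varepsilon C/N\}}{(1+\varepsilon)C}.$$

Now $c_j\in[\varepsilon/(2N),1]$ and $c(J^*)\le1$. With $L$ as in (5), set

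$$\mu=(1+\varepsilon)L,\qquad\eta=\frac{\varepsilon^2}{4N},\qquad\bar c=(1+\varepsilon)\Big(\mu+\frac1\varepsilon\ln\frac8\varepsilon\Big).$$

Start with $y_j=1/N$. In each round, form $J$ by including each $j$ independently with probability $\min\{1,y_j\}$. If $J$ is feasible and $c(J)\le\bar c$, return it. If it is feasible but costs more, change nothing.

Otherwise, choose a violated state $i$. As with knapsack-cover inequalities [15], we set aside the saturated sensors $J_0=\{j:y_j\ge1\}\subseteq J$. Put $r_j=0$ on $J_0$, and $r_j=\rho(Q_{ij}\mid B_i(J\setminus J_0))$ elsewhere. Update

$$y_j\leftarrow y_j\,\frac{1+\eta r_j/c_j}{1+\eta\sum_ly_lr_l/\mu}.$$

This update preserves $\sum_jc_jy_j\le\mu$. It also preserves $y_j\le2$, because only weights below $1$ increase, and $\eta/c_j\le\varepsilon/2$. Hence

$$\Phi=\sum_{j\in J^*}c_j\ln(2/y_j)$$

is nonnegative, and $\Phi_0\le\ln(2N)$.

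If $B_i(J^*\setminus J_0)\preceq B_i(J\setminus J_0)$, adding $B_i(J_0)$ would give $B_i(J^*)\preceq B_i(J)$. This is impossible for a violated state. So Lemma V.1 gives $\sum_{j\in J^*}r_j\ge1$. Since $\ln(1+t)\ge(1-\varepsilon/4)t$ on $[0,\varepsilon/2]$, every update satisfies

$$\Delta\Phi\le\frac\eta\mu\sum_ly_lr_l-(1-\varepsilon/4)\eta.$$

For each state $i$, apply Lemma V.2 to the independent matrices $\mathbf 1\{j\in J\}Q_{ij}$ with $j\notin J_0$. Then $\sum_ly_lr_l\le\max_i\Lambda_i$, and (6) gives

$$\mathsf E\,\Delta\Phi\le-\eta\varepsilon/4+\eta\Pr(J\text{ is feasible}).$$

Since $c_j\le1$, we have $\mathsf E(1+\varepsilon)^{c(J)}\le e^{\varepsilon\mu}$. Markov's inequality and $\ln(1+\varepsilon)\ge\varepsilon/(1+\varepsilon)$ give $\Pr(c(J)>\bar c)\le\varepsilon/8$. Thus $J$ is feasible with probability at most $q+\varepsilon/8$, and

$$\mathsf E\,\Delta\Phi\le-\eta\varepsilon/8+\eta q.$$

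By Lemma V.3, the expected number of rounds is $O(\varepsilon^{-3}N\log N)$.

Start $C$ at the smallest original cost and increase it by factors of $1+\varepsilon$, with cutoffs and repetitions as in Section V-B. With probability at least $1-\delta$, the returned set costs at most $(1+\varepsilon)^2\bar c$ times the optimum. Rescaling $\varepsilon$ proves the theorem. ∎

## Appendix D. Proofs of Theorem IV.7 and Proposition IV.8

In the disjointness problem, $n$ parties hold sets $Z_s\subseteq\{1,\dots,N\}$. The sets are promised either to be pairwise disjoint or to have an element common to all. Deciding which case holds, with bounded error, requires $\Omega(N/n^2)$ broadcast bits [27], [28]. We may assume that the sets are nonempty.

In both constructions, robot $s$ has one sortie for each $j\in Z_s$. We arrange two properties:

- An element common to all sets gives $k^*=1$.
- In every feasible mission of duration at most $\alpha$, two robots use the same index.

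A protocol with ratio $\alpha$ then decides disjointness. Run it up to its communication bound, let each robot announce at most $\alpha$ of its chosen indices, and check for a coincidence. The announcements take $O(n\alpha\log N)$ bits, which is $o(N)$ in the stated ranges.

*Proof of Theorem IV.7(a).* Let $e=(1,0,\dots,0)^\top$ and $u_j=(0,j,j^2,\dots,j^{p-1})^\top$. Take $S_1(0)=2I-ee^\top$ and $\tau_1=2$, so that the requirement is $B_1\succeq ee^\top$. Sortie $j$ yields $2u_ju_j^\top$ for robot 1, and $2(u_j+e)(u_j+e)^\top$ for robot 2.

A common index gives $k^*=1$, because for all $x$,

$$(e^\top x)^2\le2(u_j^\top x)^2+2((u_j+e)^\top x)^2.$$

A mission of duration below $p/2$ uses at most $p-1$ different vectors. Suppose the robots share no index. Then the projections of these vectors onto the last $p-1$ coordinates are linearly independent, by the Vandermonde determinant. So $e$ is not in their span, and the mission is infeasible. ∎

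*Proof of Theorem IV.7(b).* Choose $n$ with $-n\ln(1-1/n)\le1+\varepsilon/2$, and put $k=\lfloor(1-\varepsilon)\ln m\rfloor$. Draw independent uniform labels $\sigma(i,j)\in\mathcal S$. Sortie $j$ of robot $s$ gives information $1$ to state $i$ if $\sigma(i,j)=s$, and $0$ otherwise. Take $S_i(0)=1$ and $\tau_i=2$. An index common to all robots gives $k^*=1$.

Fix a family of at most $nk$ pairs $(s,j)$ with distinct indices $j$. It misses each state independently, with probability at least

$$(1-1/n)^{nk}\ge m^{-1+\varepsilon/2}.$$

So it covers all states with probability at most $\exp(-m^{\varepsilon/2})$. The number of such families is at most

$$(nN+1)^{nk}=\exp\big(O_\varepsilon(m^{\varepsilon/4}\log m)\big).$$

For large $m$, some labeling therefore makes all of them infeasible. Fix this labeling in advance. ∎

*Proof of Proposition IV.8.* For (a), take $Q_i(P)\in\{0,1\}$ and require $B_i\ge1$. This is set cover on $m$ elements, which is NP-hard to approximate within $(1-\varepsilon)\ln m$ [29].

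For (b), let $N=p^2$ and $v_j=(1,j,\dots,j^{p-1})^\top$, and let sortie $j$ yield $v_jv_j^\top$. Fix $k<p$, and draw a uniformly random $k$-subset $J^*$ of the indices. Accept $B$ if its range contains $v_j$ for every $j\in J^*$. This requirement is monotone, and $k^*\le k$.

Nonsingular matrices are always accepted. The range of a singular matrix contains at most $p-1$ of the $v_j$. So a fixed singular matrix is accepted with probability at most

$$\binom{p-1}k\Big/\binom Nk\le p^{-k}.$$

A mission of duration below $p$ has a singular information matrix, which we count as one more test.

Fix the random bits of an algorithm that makes at most $t$ tests, and follow the execution in which all singular tests are rejected. The algorithm can return a feasible mission of duration below $p$ only if $J^*$ accepts one of the at most $t+1$ singular matrices of this execution. This has probability at most $(t+1)p^{-k}$. If $t$ is polynomial in $p$, the probability tends to zero for a sufficiently large constant $k$. The ratio is therefore at least $p/k$ for all large $p$. ∎

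## References

[1] C. Freundlich, S. Lee, and M. M. Zavlanos, "Distributed active state estimation with user-specified accuracy," arXiv:1706.01576, 2017.

[2] C. Freundlich, Y. Zhang, and M. M. Zavlanos, "Distributed hierarchical control for state estimation with robotic sensor networks," arXiv:1706.01918, 2017.

[3] Y. Kantaros and G. J. Pappas, "Scalable active information acquisition for multi-robot systems," arXiv:2103.09364, 2021.

[4] M. Tzes, Y. Kantaros, and G. J. Pappas, "Distributed sampling-based planning for non-myopic active information gathering," arXiv:2107.11163, 2021.

[5] A. Singh, A. Krause, C. Guestrin, and W. J. Kaiser, "Efficient informative sensing using multiple robots," *J. Artif. Intell. Res.*, 2009.

[6] A. Krause, H. B. McMahan, C. Guestrin, and A. Gupta, "Robust submodular observation selection," *J. Mach. Learn. Res.*, 2008.

[7] L. F. O. Chamon and A. Ribeiro, "Approximate supermodularity bounds for experimental design," *NIPS*, 2017.

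[8] V. Suryan and P. Tokekar, "Learning a spatial field in minimum time with a team of robots," *IEEE Trans. Robot.*, 2020.

[9] I. O. Bercea, V. Isler, and S. Khuller, "Minimizing uncertainty through sensor placement with angle constraints," arXiv:1607.05791, 2016.

[10] K. Jakkala, S. Agarwal, J. O'Kane, and S. Akella, "Informative path planning with guaranteed estimation uncertainty," arXiv:2602.05198, 2026.

[11] N. Bansal and Y. Xu, "Hardness of A/E-design under partition constraints," arXiv:2608.05468, 2026.

[12] S. Joshi and S. Boyd, "Sensor selection via convex optimization," *IEEE Trans. Signal Process.*, 2009.

[13] S. P. Chepuri and G. Leus, "Sparsity-promoting sensor selection for non-linear measurement models," *IEEE Trans. Signal Process.*, 2015.

[14] A. Wigderson and D. Xiao, "Derandomizing the Ahlswede–Winter matrix-valued Chernoff bound using pessimistic estimators, and applications," *Theory Comput.*, 2008.

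[15] S. G. Kolliopoulos and N. E. Young, "Approximation algorithms for covering/packing integer programs," *J. Comput. Syst. Sci.*, 2005.

[16] E. Hazan and Z. Karnin, "Volumetric spanners: An efficient exploration basis for learning," *J. Mach. Learn. Res.*, 2016.

[17] P. Indyk, S. Mahabadi, S. Oveis Gharan, and A. Rezaei, "Composable core-sets for determinant maximization problems via spectral spanners," *SODA*, 2020.

[18] K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *J. ACM*, 1995.

[19] H. Brönnimann and M. T. Goodrich, "Almost optimal set covers in finite VC-dimension," *Discrete Comput. Geom.*, 1995.

[20] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, "Uniform sampling for matrix approximation," *ITCS*, 2015.

[21] K. L. Clarkson and P. W. Shor, "Applications of random sampling in computational geometry, II," *Discrete Comput. Geom.*, 1989.

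[22] R. I. Oliveira, "The lower tail of random quadratic forms with applications to ordinary least squares," *Probab. Theory Relat. Fields*, 2016.

[23] J. Fakcharoenphol, S. Rao, and K. Talwar, "A tight bound on approximating arbitrary metrics by tree metrics," *J. Comput. Syst. Sci.*, 2004.

[24] N. Garg, G. Konjevod, and R. Ravi, "A polylogarithmic approximation algorithm for the group Steiner tree problem," *J. Algorithms*, 2000.

[25] N. Nisan, "The communication complexity of approximate set packing and covering," *ICALP*, 2002.

[26] A. Nedić, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis, "On distributed averaging algorithms and quantization effects," *IEEE Trans. Autom. Control*, 2009.

[27] A. A. Razborov, "On the distributional complexity of disjointness," *Theor. Comput. Sci.*, 1992.

[28] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, "An information statistics approach to data stream and communication complexity," *J. Comput. Syst. Sci.*, 2004.

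[29] I. Dinur and D. Steurer, "Analytical approach to parallel repetition," *STOC*, 2014.
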